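\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A short proof of stability for tensor ring initialization from sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor ring can be initialized from samples by freezing the indices on one arc and applying two truncated singular value decompositions. Khoo, Lu and Ying showed that this approximately recovers the opposite arc, up to gauge, when the ring is well conditioned and nearly Markovian. We give a short proof of their theorem. Its longest step, a perturbation argument for singular values, is replaced by the observation that restricting a matrix to a subspace cannot decrease its least singular value. The resulting bound is also stronger. It does not depend on the rank, needs no smallness condition, and vanishes in the exactly Markovian case for every condition number.
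\end{abstract}

\section{Introduction}

Let $f:[n]^d\to\mathbb{R}$ be a function of $d$ discrete variables, where $[n]:=\{1,\ldots,n\}$. A \emph{tensor ring} (TR) of rank $r$ describes its $n^d$ values by $dnr^2$ parameters:
\[
 f(x_1,\ldots,x_d)=\Tr\bigl(H^1[x_1]\cdots H^d[x_d]\bigr),\qquad H^k[x_k]\in\mathbb{R}^{r\times r}.
\]
The cores of an open chain, or \emph{tensor train} (TT), can be computed by successive singular value decompositions (SVDs) \cite{Os}, but a ring has no end from which to start. Khoo, Lu and Ying \cite{KLY} observed that a nearly Markovian ring almost becomes a train once the indices on an arc are frozen. They used this to initialize alternating least squares (ALS) from a few entries of $f$.

Their main theorem \cite[Proposition 2]{KLY} bounds the squared relative error of the extracted core by
\begin{equation}\label{eq:old}
 \frac{(1+\sqrt2)^2\,\kappa^4\,(1-\alpha/\kappa^4)}{\kappa^{-4}-2\sqrt r\,\sqrt{1-\alpha/\kappa^4}},
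\end{equation}
provided the denominator is positive. Here $\kappa\ge1$ bounds the condition numbers of the arcs, and $\alpha\in(0,1]$ measures Markovianity, with $\alpha=1$ in the exact case. The purpose of this note is to prove that theorem by a simpler argument.

\subsection{Notations}

For a matrix $M$, let $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ be its singular values, padded with zeros. We write $\|M\|_2$ and $\|M\|_F$ for the spectral and Frobenius norms, and $M^\dagger$ for the pseudo-inverse. A 3-tensor $Z$ is regarded as a list of matrices $Z[x]$, and matrices act on it slice by slice:
\[
 (XZY)[x]:=X\,Z[x]\,Y,\qquad \|Z\|_F^2:=\sum_x\|Z[x]\|_F^2 .
\]
We use three textbook facts; see \cite[Chapters 3 and 4]{HJ} and \cite{EY}.
\begin{itemize}
\item[(F1)] $\sigma_k(XMY)\le\|X\|_2\,\sigma_k(M)\,\|Y\|_2$ for every $k$. Hence $\|XZY\|_F\le\|X\|_2\|Z\|_F\|Y\|_2$ for matrices and 3-tensors $Z$.
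\item[(F2)] For square $M$ and $N$, the singular values of $M\otimes N$ are the products $\sigma_k(M)\sigma_l(N)$. Hence $\|M\otimes N\|_F=\|M\|_F\|N\|_F$.
\item[(F3)] A best rank-1 approximation $pq^T$ of $M$ in Frobenius norm satisfies $\|p\|_2\|q\|_2=\|M\|_2$ and $\|M-pq^T\|_F^2=\sum_{k\ge2}\sigma_k(M)^2$.
\end{itemize}

\subsection{Previous approaches}

In \cite{Zhao}, a TR is computed from a fully observed tensor by SVDs or by ALS. In \cite{MB}, the least-squares subproblems of ALS are sampled, with an error guarantee for each subproblem. The fitting problem can have spurious local minima \cite{CLL}, so the starting point matters. These works do not analyze the initialization considered here, and the only earlier proof of \eqref{eq:old} that we know is in \cite[Appendix A]{KLY}.

That proof passes through three lemmas and a corollary. It first shows that the frozen arc is close to a rank-1 matrix, so that the sampled tensor is close to a train. The main work, in \cite[Lemma 2]{KLY}, is to show that the two end factors of this train can be inverted stably. For this, the $r^2$-th singular value of an unfolding of the sampled tensor is bounded below, transferred to the train by Mirsky's perturbation theorem, and then passed to the end factors. This is the source of both the factor $\sqrt r$ and the positivity condition in \eqref{eq:old}. Condition numbers of further arcs enter in converting between relative errors.

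We keep three ideas from \cite{KLY}: the Kronecker factorization \eqref{eq:kron}, its use to show that the frozen arc is nearly of rank one, and the comparison with the resulting train. The estimate \eqref{eq:svd} for two successive truncations is the usual quasi-optimality argument \cite{Os,VVM}, which also appears as \cite[Lemma 3]{KLY}. All of these steps are proved below.

\subsection{Our contributions}

\begin{enumerate}
\item We remove the perturbation argument. Each end factor of the train is the restriction of a well-conditioned matrix to a subspace. It is therefore well conditioned, whether or not the train is close to the sampled tensor. We also measure every error directly against the core to be recovered, so no conversion between relative errors is needed.
\item The shorter argument gives the bound
\[
 (1+\sqrt2)^2\,\kappa^8\,\frac{1-\alpha}{\alpha}
\]
for all $r$, $\kappa$ and $\alpha$. This is at most \eqref{eq:old} wherever the latter applies. It uses the conditioning of only two arcs and the Markov property of only one slice.
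\end{enumerate}

Section~\ref{sec:procedure} recalls the procedure and defines the quantity to be estimated. Section~\ref{sec:stability} contains the assumptions and the proof, and Section~\ref{sec:conclusion} closes the note.

\section{The initialization procedure}\label{sec:procedure}

Divide the ring into four consecutive arcs $c_1,a,c_2,b$, with multi-indices $i,x,j,z$ respectively. Multiplying the slices along each arc gives
\[
 f(i,x,j,z)=\Tr\bigl(H^{c_1}[i]\,H^a[x]\,H^{c_2}[j]\,H^b[z]\bigr).
\]
The aim is to recover $H^a$. In terms of projections, the procedure of \cite{KLY} is as follows.
\begin{enumerate}
\item Fix $z$ and sample the 3-tensor $\hat T$ given by $\hat T[x](i,j):=f(i,x,j,z)$.
\item Choose a rank-$r$ orthogonal projection $P_1$ minimizing $\|(I-P_1)\hat T\|_F$.
\item Choose a rank-$r$ orthogonal projection $P_2$ minimizing $\|P_1\hat T(I-P_2)\|_F$, and return $S:=P_1\hat TP_2$.
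\end{enumerate}
Steps 2 and 3 are truncated SVDs. Ties may be broken arbitrarily.

Unfold the two arcs adjacent to $a$ into matrices with $r^2$ columns,
\[
 U\bigl(i,(\mu,\beta)\bigr):=H^{c_1}[i](\mu,\beta),\qquad
 V\bigl(j,(\nu,\gamma)\bigr):=H^{c_2}[j](\gamma,\nu),
\]
and put $B:=H^b[z]$. The trace above is the sum of
$H^{c_1}[i](\mu,\beta)\,H^a[x](\beta,\gamma)\,H^{c_2}[j](\gamma,\nu)\,B(\nu,\mu)$
over $\mu,\beta,\gamma,\nu\in[r]$. In matrix form,
\begin{equation}\label{eq:kron}
 \hat T[x]=U\bigl(B^T\otimes H^a[x]\bigr)V^T .
\end{equation}
Let $pq^T$ be a best rank-1 approximation of $B$. Substituting it for $B$ opens the ring into the train
\begin{equation}\label{eq:train}
 T[x]:=U\bigl(qp^T\otimes H^a[x]\bigr)V^T=\tilde U\,H^a[x]\,\tilde V^T,
\end{equation}
whose end factors are
\[
 \tilde U:=U(q\otimes I_r),\qquad \tilde V:=V(p\otimes I_r).
\]
The recovered core is what remains of $S$ after these factors are removed:
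\begin{equation}\label{eq:estimate}
 \hat H^a:=\tilde U^\dagger\,S\,(\tilde V^\dagger)^T .
\end{equation}

This is exactly the tensor compared with $H^a$ in \cite[Proposition 2]{KLY}. There $B$ is called $B^2$, $S$ is called $\hat{\hat T}$, and $\tilde U^T,\tilde V^T$ are the unfoldings of $\tilde H^{c_1},\tilde H^{c_2}$. Each slice is written there as a row vector, so that \eqref{eq:estimate} appears as right multiplication by $(\tilde U^T\otimes\tilde V^T)^\dagger$.

\section{Stability of initialization}\label{sec:stability}

The first assumption is a quantitative form of injectivity \cite{PVWC}. The second says that $c_1$ and $c_2$ are nearly independent once the indices on $a$ and $b$ are fixed.

\begin{assumption}\label{as:cond}
The matrices $U$ and $V$ have rank $r^2$ and condition number at most $\kappa$.
\end{assumption}

\begin{assumption}\label{as:markov}
Some slice $F:=\hat T[x_0]$ is nonzero and satisfies $\|F\|_2^2/\|F\|_F^2\ge\alpha$, where $0<\alpha\le1$.
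\end{assumption}

Both follow from the hypotheses of \cite{KLY}, which impose the first condition on every sufficiently long arc, including $c_1$ and $c_2$, and the second on every slice.\footnote{Assumption 2 of \cite{KLY} is printed with ``$\ge\kappa$''. It is used there as an upper bound, as in the proof of their Lemma 1.}

It is convenient to fix the scales. By \eqref{eq:kron} and Assumption~\ref{as:markov}, $B\ne0$. Multiplying $H^{c_1}$, $H^{c_2}$ or $H^b$ by a positive number multiplies $S$ and one end factor by that number, so it changes neither $\hat H^a$ nor the assumptions. Replacing $(p,q)$ by $(tp,q/t)$ does not change them either. By (F3), we may therefore suppose that
\begin{equation}\label{eq:scale}
 \text{the $r^2$ singular values of $U$ and of $V$ lie in $[1,\kappa]$},\qquad
 \|B\|_2=\|p\|_2=\|q\|_2=1 .
\end{equation}

We need one lemma, which says that the frozen arc is nearly of rank one.

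\begin{lemma}\label{lem:rank1}
Under Assumptions~\ref{as:cond} and~\ref{as:markov}, with the normalization \eqref{eq:scale},
\[
 \|B-pq^T\|_F^2\le\kappa^4\,\frac{1-\alpha}{\alpha}.
\]
\end{lemma}

\begin{proof}
Let $A:=H^a[x_0]$, which is nonzero because $F$ is. We have $F=U(B^T\otimes A)V^T$ and $B^T\otimes A=U^\dagger F(V^\dagger)^T$, where $\|U^\dagger\|_2,\|V^\dagger\|_2\le1$. By (F1) and (F2),
\[
 \|F\|_2\le\kappa^2\|A\|_2,\qquad
 \sigma_k(B)\,\|A\|_2\le\sigma_k(B^T\otimes A)\le\sigma_k(F).
\]
Thus $\sigma_k(B)\le\kappa^2\sigma_k(F)/\|F\|_2$ for every $k$, and (F3) gives
\[
 \|B-pq^T\|_F^2=\sum_{k\ge2}\sigma_k(B)^2
 \le\kappa^4\,\frac{\|F\|_F^2-\|F\|_2^2}{\|F\|_2^2}
 \le\kappa^4\,\frac{1-\alpha}{\alpha}.\qedhere
\]
\end{proof}

The stability estimate now follows directly.

\begin{proposition}\label{prop:main}
Under Assumptions~\ref{as:cond} and~\ref{as:markov},
\begin{equation}\label{eq:new}
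 \frac{\|\hat H^a-H^a\|_F^2}{\|H^a\|_F^2}\le(1+\sqrt2)^2\,\kappa^8\,\frac{1-\alpha}{\alpha}.
\end{equation}
\end{proposition}

\begin{proof}
Normalize as in \eqref{eq:scale} and put $E:=\hat T-T$. The columns of $q\otimes I_r$ are orthonormal, so for every $w\in\mathbb{R}^r$,
\[
 \|\tilde Uw\|_2=\|U(q\otimes w)\|_2\ge\|q\otimes w\|_2=\|w\|_2 .
\]
Hence $\tilde U^\dagger\tilde U=I_r$ and $\|\tilde U^\dagger\|_2\le1$, and likewise for $\tilde V$. By \eqref{eq:train} and \eqref{eq:estimate},
\begin{equation}\label{eq:invert}
 \|\hat H^a-H^a\|_F=\|\tilde U^\dagger(S-T)(\tilde V^\dagger)^T\|_F
 \le\|S-\hat T\|_F+\|E\|_F .
\end{equation}

Let $Q_1,Q_2$ be the orthogonal projections onto the ranges of $\tilde U,\tilde V$. They have rank $r$, and $Q_1T=T=TQ_2$. By Pythagoras' theorem and the minimality of $P_1$ and $P_2$,
\begin{equation}\label{eq:svd}
\begin{aligned}
 \|\hat T-S\|_F^2&=\|(I-P_1)\hat T\|_F^2+\|P_1\hat T(I-P_2)\|_F^2\\
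 &\le\|(I-Q_1)\hat T\|_F^2+\|P_1\hat T(I-Q_2)\|_F^2\\
 &=\|(I-Q_1)E\|_F^2+\|P_1E(I-Q_2)\|_F^2\le2\|E\|_F^2 .
\end{aligned}
\end{equation}

Finally, $E[x]=U\bigl((B-pq^T)^T\otimes H^a[x]\bigr)V^T$ by \eqref{eq:kron} and \eqref{eq:train}. Combining \eqref{eq:invert} and \eqref{eq:svd} with (F1) and (F2), we obtain
\[
 \|\hat H^a-H^a\|_F\le(1+\sqrt2)\|E\|_F\le(1+\sqrt2)\,\kappa^2\,\|B-pq^T\|_F\,\|H^a\|_F .
\]
Squaring and applying Lemma~\ref{lem:rank1} proves \eqref{eq:new}.
\end{proof}

It remains to check that this contains both assertions of the original theorem.

\begin{corollary}[{\cite[Proposition 2]{KLY}}]
Under Assumptions~\ref{as:cond} and~\ref{as:markov}, the left side of \eqref{eq:new} is at most \eqref{eq:old} whenever the denominator of \eqref{eq:old} is positive. If $\kappa=1+\delta\kappa$ and $\alpha=1-\delta\alpha$ with small $\delta\kappa,\delta\alpha\ge0$, it is $O(\delta\alpha)$, and in particular $O(\delta\alpha+4\delta\kappa)$.
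\end{corollary}

\begin{proof}
Put $\varepsilon:=1-\alpha/\kappa^4\in[0,1)$. Then $1-\alpha\le\varepsilon$ and $1-\varepsilon\ge\kappa^{-4}-2\sqrt{r\varepsilon}$. When the last quantity is positive,
\[
 \kappa^8\,\frac{1-\alpha}{\alpha}=\frac{\kappa^4(1-\alpha)}{1-\varepsilon}
 \le\frac{\kappa^4\varepsilon}{\kappa^{-4}-2\sqrt{r\varepsilon}},
\]
which gives the first assertion. For $\kappa\le2$ and $\alpha\ge1/2$, the right side of \eqref{eq:new} is at most an absolute constant times $\delta\alpha$.
\end{proof}

To read the result in terms of gauges, note that the two SVDs deliver $S$ in the factored form $S[x]=T^L\,T^C[x]\,T^R$, with $T^C[x]\in\mathbb{R}^{r\times r}$. Then $\hat H^a[x]=G_1T^C[x]G_2$ for the $r\times r$ matrices $G_1=\tilde U^\dagger T^L$ and $G_2=T^R(\tilde V^\dagger)^T$, which do not depend on $x$. As in \cite{KLY}, this is the sense in which the computed core $T^C$ approximates $H^a$ up to gauge. When $\alpha=1$, Lemma~\ref{lem:rank1} shows that $B$ has rank one, and Proposition~\ref{prop:main} gives $\hat H^a=H^a$ for every $\kappa$. The bound \eqref{eq:old} gives this exact recovery only for $\kappa=1$.

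\section{Conclusion}\label{sec:conclusion}

The stability theorem of Khoo, Lu and Ying follows from the factorization \eqref{eq:kron} and elementary norm inequalities, because the end factors of the opened ring inherit their conditioning from the arcs that contain them. Like the original theorem, our result concerns the extraction of a single arc. It does not address the subsequent fixing of gauges or the convergence of ALS, and we have not tried to optimize the power of $\kappa$.

\end{document}
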